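# A short proof of the limit theorem for the score and LRT processes under selective genotyping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rabier and Delmas found the limits of the score process, the likelihood ratio test (LRT) process and its supremum in a backcross where only extreme individuals are genotyped, under the null hypothesis and under local alternatives with several genes. We give a short, self-contained proof of their theorem. The setting is theirs: Haldane's model, Gaussian noise, a fixed genetic map and a compact parameter set. We make explicit that the fitted effect may take either sign. The score process is handled by a change of measure performed before any genotype is discarded. The LRT process is handled by one Taylor inequality, valid on the whole parameter set, so that no separate consistency argument is needed. Besides the central limit theorem, the tools are Le Cam's lemmas and the uniform law of large numbers on a compact set.

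**Keywords:** selective genotyping; QTL detection; likelihood ratio test; Gaussian process; contiguity.

## 1. Introduction

### 1.1. Context and goal of the study

Consider $n$ independent individuals from a backcross, and a chromosome identified with $[0,T]$. In Haldane's model, the genome of an individual is the process

$$X(t)=X(0)(-1)^{N(t)},$$

where $X(0)$ is a fair random sign and $N$ is an independent Poisson process of rate one. Thus $X$ is a centered Markov process, and

$$\mathbb E\{X(t)X(t')\}=\rho(t,t'):=e^{-2|t-t'|}.$$

A trait $Y$ is influenced by $m$ quantitative trait loci (QTLs), with positions $t_s^\star$ and effects $q_s$:

$$Y=\mu_0+\sum_{s=1}^m q_sX(t_s^\star)+\sigma_0\varepsilon . \tag{1}$$

The noise $\varepsilon$ is standard normal and independent of $X$.

The genome can be read only at markers $0=t_1<\dots<t_K=T$. Under selective genotyping [1, 2], it is read only when $Y$ falls outside a fixed interval $[S_-,S_+]$, with $S_-\le S_+$ real. One observation is therefore $(Y,\delta G)$, where

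$$G=(X(t_1),\dots,X(t_K))^\top,\qquad \delta=\mathbf 1_{Y\notin[S_-,S_+]}.$$

To scan the chromosome, one fits a model with a single QTL at $t$ and tests whether its effect vanishes. Letting $t$ vary gives a score process and an LRT process. Theorem 2.2 of Rabier and Delmas [3] gives their limits when the data follow (1) with effects of order $n^{-1/2}$. It is the basis of their SgenoLasso method. The goal of this note is to simplify its proof.

### 1.2. Earlier work

When everyone is genotyped, limit theorems for these tests were obtained by Chen and Chen [4], Chang et al. [5], Azaïs, Delmas and Rabier [6], and Liu et al. [7]. The description of the limit as an interpolation between markers is in [6]. Rabier [8] extended it to selective genotyping with one QTL.

For $m$ QTLs, the proof in [3] writes the law of an observation as a mixture with $2^m$ components. It computes the mean of the score by expanding truncated normal moments in each component, and proves tightness through a modulus of continuity. The approximation of the supremum of the LRT is imported from [8], which relies on empirical process results for mixtures [9, 10, 11].

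General theorems are also available for a nuisance parameter, here $t$, that disappears under the null hypothesis: see Andrews [12] and Ekvall et al. [13]. They assume uniform consistency of the estimators and a uniform local expansion, so these two properties would remain to be proved.

The present proof rests on two observations.

* Before the genotypes are discarded, (1) is a Gaussian regression with an explicit likelihood ratio. One covariance then gives the limiting mean, for all $m$ at once.
* The *centered* log-likelihood differs from its linear part by $o_P(1)\,n|\theta-\theta_0|^2$, uniformly in $t$ and over the *entire* parameter set. This single estimate locates the maximum and gives its value.

The ingredients have classical origins. The interpolation identity (3) below comes from [6, 8], and is derived again here. Le Cam's third lemma is the standard tool for local power, and passing from complete to incomplete data is in the spirit of Le Cam and Yang [14]. Linearizing only the centered part of a criterion is familiar from M-estimation (Pollard [15]; see also [16, Chapter 5]). Reducing an LRT to the maximization of a quadratic goes back to Chernoff [17]. Our contribution is to combine these ideas into a short and complete proof.

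### 1.3. Roadmap

Section 2 derives the likelihood and states the theorem, followed by a corollary on interactions and other genotyping rules. The proofs are in Supplement A.

## 2. Theoretical results

If $t$ is not a marker, let $t^\ell<t<t^r$ be the two neighbouring markers, and put $\rho_\ell=\rho(t^\ell,t)$ and $\rho_r=\rho(t,t^r)$. For $x,y\in\{-1,1\}$, Bayes' formula gives

$$Q_t^{x,y}:=\mathbb P\{X(t)=1\mid X(t^\ell)=x,\ X(t^r)=y\}=\frac{(1+x\rho_\ell)(1+y\rho_r)}{2(1+xy\rho_\ell\rho_r)}.$$

Hence $2Q_t^{x,y}-1=(x\rho_\ell+y\rho_r)/(1+xy\rho_\ell\rho_r)=\alpha(t)x+\beta(t)y$, with

$$\alpha(t)=\frac{\rho_\ell(1-\rho_r^2)}{1-\rho_\ell^2\rho_r^2}=Q_t^{1,1}-Q_t^{-1,1},\qquad 
\beta(t)=\frac{\rho_r(1-\rho_\ell^2)}{1-\rho_\ell^2\rho_r^2}=Q_t^{1,1}-Q_t^{1,-1}. \tag{2}$$

Let $w(t)\in\mathbb R^K$ have entries $\alpha(t),\beta(t)$ at these two markers and zeros elsewhere. Let $w(t_k)$ be the $k$th basis vector. By the Markov property,

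$$\mathbb E\{X(t)\mid G\}=w(t)^\top G. \tag{3}$$

Set $\Sigma=\mathbb E(GG^\top)=(\rho(t_k,t_{k'}))_{k,k'}$ and $v(t)=w(t)^\top\Sigma\, w(t)$. By (2), $w$ is continuous on $[0,T]$, including at the markers. Its entries are nonnegative and not all zero, so $v$ is continuous and positive.

Now take the model with one QTL at $t$ and parameter $\theta=(q,\mu,\sigma)$. Write $f_{\mu,\sigma}$ for the $\mathcal N(\mu,\sigma^2)$ density. Given $G$, the trait is a mixture of $f_{\mu\pm q,\sigma}$ with weights $\{1\pm w(t)^\top G\}/2$. When $G$ is not observed it is averaged out, which replaces $w(t)^\top G$ by $0$. Up to a term free of $\theta$, the log-likelihood of one observation is therefore

$$l_t(\theta)=\log\Big\{\frac{1+U_t}{2}f_{\mu+q,\sigma}(Y)+\frac{1-U_t}{2}f_{\mu-q,\sigma}(Y)\Big\},\qquad U_t=\delta\,w(t)^\top G\in[-1,1]. \tag{4}$$

This agrees with formula (2) of [3].

Let $l_t^n$ be the sum of (4) over the sample, let $\Theta$ be the parameter set, and let $\theta_0=(0,\mu_0,\sigma_0)$. The score and LRT processes are

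$$S_n(t)=\frac{\partial_q l_t^n(\theta_0)}{\sqrt{\operatorname{Var}_0\{\partial_q l_t^n(\theta_0)\}}},\qquad
\Lambda_n(t)=2\Big\{\max_{\theta\in\Theta}l_t^n(\theta)-\max_{\theta\in\Theta,\ q=0}l_t^n(\theta)\Big\}. \tag{5}$$

The subscript in $\operatorname{Var}_0$, $\mathbb E_0$ and $\mathbb P_0$ refers to the hypothesis $H_0$ that all effects in (1) are zero.

### 2.1. Main result

The thresholds enter the limit only through

$$\mathcal A:=\mathbb E_0\{\delta(Y-\mu_0)^2\}=\sigma_0^2\{\gamma+z_+\varphi(z_+)-z_-\varphi(z_-)\}>0. \tag{6}$$

Here $\gamma=\mathbb P_0(\delta=1)$, $z_\pm=(S_\pm-\mu_0)/\sigma_0$ and $\varphi=f_{0,1}$. The second expression, which is the one used in [3], follows by integration by parts.

We assume the following about the parameter set.

**(C)** $\Theta$ is a compact subset of $\mathbb R^2\times(0,\infty)$ containing $\theta_0$. In some neighbourhood of $\theta_0$, it coincides with a set of the form $\mathbb R\times\Theta'$.

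The second sentence says that $q$ is locally unconstrained. It holds whenever $\theta_0$ is interior to $\Theta$, and it also allows $(\mu_0,\sigma_0)$ to be known or to lie on a boundary. A condition of this kind is implicit in [3], where the model at fixed $t$ is treated as regular. It cannot be dropped: for $\Theta=[0,1]\times\Theta'$, the proof below gives $\max(V,0)^2$ in place of $V^2$.

**Notation 2.1.** The symbol $\Rightarrow$ denotes convergence in distribution, for the uniform norm in the case of processes. Gradients and Hessians are taken in $\theta$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Theorem 2.2** (Rabier and Delmas [3]). *Assume (C). Fix a finite $m$, positions $t_1^\star,\dots,t_m^\star\in[0,T]$ and real numbers $a_1,\dots,a_m$. Let the data follow (1) with $q_s=a_s/\sqrt n$; the case $a_1=\dots=a_m=0$ is $H_0$. Then, as $n\to\infty$,*

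$$(S_n,\Lambda_n)\Rightarrow(V,V^2)\quad\text{in } C[0,T]^2 .$$

*In particular, the finite-dimensional distributions of $\Lambda_n$ converge to those of $V^2$, and $\sup_t\Lambda_n(t)\Rightarrow\sup_tV^2(t)$.*

*The process $V$ is Gaussian with unit variance. At the markers,*

$$\operatorname{Cov}\{V(t_k),V(t_{k'})\}=\rho(t_k,t_{k'}),\qquad 
\mathbb EV(t_k)=b_k:=\frac{\sqrt{\mathcal A}}{\sigma_0^2}\sum_{s=1}^m a_s\,\rho(t_k,t_s^\star),$$

*and between markers,*

$$V(t)=\frac{\alpha(t)V(t^\ell)+\beta(t)V(t^r)}{\sqrt{\alpha^2(t)+\beta^2(t)+2\alpha(t)\beta(t)\rho(t^\ell,t^r)}} .$$

Taking expectations in the last formula gives the mean function of [3]. The conclusion is slightly stronger than the one stated there, since $\Lambda_n$ converges as a process, jointly with $S_n$. See Section A.1 for the proof.

### 2.2. Interactions and the reverse configuration

Neither the additive form of (1) nor the shape of the genotyping region matters in the proof.

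**Corollary 2.3.** *Assume (C). Let $\delta=\mathbf 1_{Y\in R}$, where $R$ is a fixed Borel set of positive Lebesgue measure. Let $Y=\mu_0+W/\sqrt n+\sigma_0\varepsilon$, where $W$ is a fixed square integrable function of the genome $X$. Then Theorem 2.2 holds with*

$$\mathcal A=\mathbb E_0\{\delta(Y-\mu_0)^2\},\qquad b_k=\sqrt{\mathcal A}\;\mathbb E\{WX(t_k)\}/\sigma_0^2 .$$

*Adding to $W$ a multiple of a product of an even number of values of $X$ does not change the limit.*

Products of two values give the interaction model of [3, Corollary 2.5]. The choice $R=[S_-,S_+]$, with $S_-<S_+$, gives the reverse configuration of [3, Corollary 2.6]. Applying the result to $n/\gamma$ individuals, with $a_s/\sqrt\gamma$ in place of $a_s$, gives [3, Theorem 2.4].

## Supplement A: Proofs

### A.1. Proof of Theorem 2.2

We proceed in three parts:

* preliminaries;
* the score process, under both hypotheses at once;
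* the LRT process.

We use the following two textbook facts.

**Uniform law of large numbers** ([18, Theorem 2]; [16, Example 19.8]). Let $O_1,O_2,\dots$ be i.i.d. Let $g(z,o)$ be measurable in $o$ and continuous in $z$, where $z$ ranges over a compact subset of a Euclidean space. If $\mathbb E\sup_z|g(z,O_1)|<\infty$, then
$$\sup_z\Big|\frac1n\sum_{j=1}^n g(z,O_j)-\mathbb Eg(z,O_1)\Big|\to0\quad\text{almost surely.}$$

**Le Cam's first and third lemmas** ([16, Examples 6.5 and 6.7]). Let $P_n,P_n'$ be probability measures and $\xi_n$ random vectors. Suppose that, under $P_n$,
$$\Big(\xi_n,\ \log\frac{dP_n'}{dP_n}\Big)\Rightarrow\mathcal N\left(\begin{pmatrix}0\\-\tau^2/2\end{pmatrix},\begin{pmatrix}\Sigma&b\\ b^\top&\tau^2\end{pmatrix}\right).$$
Then $\xi_n\Rightarrow\mathcal N(b,\Sigma)$ under $P_n'$. Moreover, $P_n'$ is contiguous to $P_n$: convergence to zero in probability under $P_n$ implies the same under $P_n'$.

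#### A.1.1. Preliminaries

Fix a compact box $B\subset\mathbb R^2\times(0,\infty)$ whose interior contains $\Theta$. Formula (4) can be rewritten as

$$l_t(\theta)=\log f_{\mu,\sigma}(Y)-\frac{q^2}{2\sigma^2}+\psi_{U_t}\Big(\frac{q(Y-\mu)}{\sigma^2}\Big),\qquad \psi_u(x)=\log(\cosh x+u\sinh x).$$

For $|u|\le1$ we have

$$\psi_u(0)=0,\qquad \psi_u'(0)=u,\qquad |\psi_u'|\le1,\qquad \psi_u''=1-(\psi_u')^2 .$$

So $l_t$, $\nabla l_t$ and $\nabla^2l_t$ are continuous in $(t,\theta)\in[0,T]\times B$, and are bounded there by a constant times $1+Y^2$. We may therefore differentiate twice under $\mathbb E_0$, with jointly continuous derivatives, and apply the uniform law of large numbers to $\nabla^2l_t$.

Put $e=(Y-\mu_0)/\sigma_0$. Then

$$\nabla l_t(\theta_0)=\sigma_0^{-1}\,(U_te,\ e,\ e^2-1)^\top. \tag{7}$$

Under $H_0$, $Y$ is independent of $X$, so

$$\mathbb E_0(U_t\mid Y)=0,\qquad \mathbb E_0(U_t^2\mid Y)=\delta\,v(t). \tag{8}$$

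Thus (7) is centered, and its first coordinate has variance $i_t:=\mathcal A\,v(t)/\sigma_0^4$. Note that $\min_t i_t>0$. Furthermore,

$$I_t:=-\mathbb E_0\nabla^2l_t(\theta_0)=\operatorname{diag}\big(i_t,\ \sigma_0^{-2},\ 2\sigma_0^{-2}\big). \tag{9}$$

Indeed, $\partial_q^2l_t(\theta_0)=\{(1-U_t^2)e^2-1\}/\sigma_0^2$ has mean $-i_t$. At $q=0$ we have $\partial_ql_t=U_t(Y-\mu)/\sigma^2$, whose derivatives in $\mu$ and $\sigma$ are centered by (8). The remaining block is the information matrix of the normal family.

#### A.1.2. Study of the score process

By (5) and (7),

$$S_n(t)=\frac{w(t)^\top\xi_n}{\sqrt{v(t)}},\qquad \xi_n=\frac{1}{\sqrt{n\mathcal A}}\sum_{j=1}^n\delta_j(Y_j-\mu_0)\,G_j . \tag{10}$$

So $S_n$ is the image of $\xi_n$ under a fixed continuous linear map from $\mathbb R^K$ to $C[0,T]$. This map sends an $\mathcal N(b,\Sigma)$ vector to $V$, where $b=(b_1,\dots,b_K)^\top$. It suffices to show that $\xi_n\Rightarrow\mathcal N(b,\Sigma)$.

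Let $W=\sum_sa_sX(t_s^\star)$. Let $P_n$ and $P_n'$ be the laws of the *complete* sample $(Y_j,G_j,W_j)_{j\le n}$, under $H_0$ and under $q_s=a_s/\sqrt n$ respectively. Our statistics are the same functions of this sample under both laws.

The law of $(G,W)$ is the same in the two cases. Given $(G,W)$, the trait is normal with variance $\sigma_0^2$, and its mean moves from $\mu_0$ to $\mu_0+W/\sqrt n$. Hence

$$\log\frac{dP_n'}{dP_n}=\frac1{\sigma_0\sqrt n}\sum_{j=1}^nW_je_j-\frac1{2\sigma_0^2n}\sum_{j=1}^nW_j^2 .$$

Under $P_n$, $Y$ is independent of $(G,W)$. The central limit theorem and the law of large numbers therefore give the hypothesis of Le Cam's lemmas, with $\tau^2=\mathbb E(W^2)/\sigma_0^2$ and cross-covariance

$$\mathbb E_0\Big\{\frac{\delta(Y-\mu_0)G}{\sqrt{\mathcal A}}\cdot\frac{W(Y-\mu_0)}{\sigma_0^2}\Big\}=\frac{\sqrt{\mathcal A}}{\sigma_0^2}\,\mathbb E(WG)=b. \tag{11}$$

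Thus $\xi_n\Rightarrow\mathcal N(b,\Sigma)$ and $S_n\Rightarrow V$ under $P_n'$, and $P_n'$ is contiguous to $P_n$.

#### A.1.3. Study of the LRT process

The paths of $\Lambda_n$ are continuous, since (5) maximizes a jointly continuous function over fixed compact sets. By the continuous mapping theorem and Slutsky's lemma, the theorem will follow from

$$\sup_{t\in[0,T]}|\Lambda_n(t)-S_n^2(t)|\to0\quad\text{in probability.} \tag{12}$$

By contiguity, it is enough to prove (12) under $H_0$, which we now assume.

**The mean of the log-likelihood.** Let $D_t(\theta)=\mathbb E_0\{l_t(\theta_0)-l_t(\theta)\}$. This function and its gradient vanish at $\theta_0$, and its Hessian is uniformly continuous on $[0,T]\times B$. By (9),

$$D_t(\theta_0+d)=\tfrac12\,d^\top I_t\,d+o(|d|^2)\quad\text{as } d\to0,\text{ uniformly in } t. \tag{13}$$

Put $\bar f_\theta=(f_{\mu+q,\sigma}+f_{\mu-q,\sigma})/2$. Apply Jensen's inequality to (4), conditionally on $Y$. By (8), this gives

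$$D_t(\theta)\ge\mathbb E_0\log\{f_{\mu_0,\sigma_0}(Y)/\bar f_\theta(Y)\}.$$

The right side is a Kullback–Leibler divergence, so it is positive unless $\bar f_\theta=f_{\mu_0,\sigma_0}$. The fourth cumulant of $\bar f_\theta$ is $-2q^4$, so equality of the densities forces $q=0$, and then $\theta=\theta_0$.

Consequently there is a constant $c$, with $0<c\le\min_ti_t$, such that

$$D_t(\theta)\ge2c\,|\theta-\theta_0|^2\quad\text{on }[0,T]\times B. \tag{14}$$

For $\theta$ in a small open ball around $\theta_0$, this follows from (13). Outside that ball, $(t,\theta)\mapsto D_t(\theta)$ is continuous and positive on a compact set.

**The global inequality.** By the uniform law of large numbers,

$$\eta_n:=\sup_{[0,T]\times B}\big\|n^{-1}\nabla^2l_t^n(\theta)+\nabla^2D_t(\theta)\big\|\to0\quad\text{in probability.}$$

Let $Z_n(t)=n^{-1/2}\nabla l_t^n(\theta_0)$. Its first coordinate is $\sqrt{i_t}\,S_n(t)$. The other two do not depend on $t$, and are centered with constant variance. Hence $\sup_t|Z_n(t)|$ is bounded in probability.

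For $\theta\in B$, write $h=\sqrt n(\theta-\theta_0)$ and $F_{n,t}(h)=l_t^n(\theta)-l_t^n(\theta_0)$. The function $l_t^n+nD_t$ has gradient $\sqrt nZ_n(t)$ at $\theta_0$, and its Hessian has norm at most $n\eta_n$ on the convex set $B$. Taylor's formula gives, *for all $t\in[0,T]$ and all $\theta\in B$,*

$$\big|F_{n,t}(h)-h^\top Z_n(t)+nD_t(\theta)\big|\le\eta_n|h|^2. \tag{15}$$

**Maximization.** Fix $M>0$ and consider the event

$$E_n=\Big\{\eta_n\le c,\ \ \sup_t|Z_n(t)|\le cM\Big\}.$$

On $E_n$, (14) and (15) give $F_{n,t}(h)\le c|h|(M-|h|)$. This is negative for $|h|>M$, whereas $F_{n,t}(0)=0$. So, for every $t$, both maxima in (5) can be restricted to $h\in[-M,M]^3$.

On this cube, (13) and (15) give

$$r_n:=\sup_{t,\ h\in[-M,M]^3}\big|F_{n,t}(h)-h^\top Z_n(t)+\tfrac12h^\top I_th\big|\le3M^2\eta_n+o(1).$$

Replacing $F_{n,t}$ by the quadratic $h^\top Z_n(t)-\frac12h^\top I_th$ in the two maxima changes $\Lambda_n(t)$ by at most $4r_n$.

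By (C), for large $n$ the points of the cube that correspond to $\theta\in\Theta$ form a product $[-M,M]\times\Gamma_n$. Those with $q=0$ form $\{0\}\times\Gamma_n$. Since $I_t$ is diagonal, the quadratic is a function of $h_1$ plus a function of $(h_2,h_3)$. The two maxima over $\Gamma_n$ therefore cancel, and what remains is

$$\max_{|h_1|\le M}\big\{2h_1\sqrt{i_t}\,S_n(t)-i_th_1^2\big\}=S_n^2(t).$$

The last equality holds on $E_n$ because the unconstrained maximizer has absolute value at most $|Z_n(t)|/i_t\le M$.

Thus $\sup_t|\Lambda_n(t)-S_n^2(t)|\le4r_n$ on $E_n$ for large $n$. Since $r_n$ and $\eta_n$ tend to zero in probability, for every $\epsilon>0$ we have

$$\limsup_n\mathbb P_0\Big\{\sup_t|\Lambda_n(t)-S_n^2(t)|>\epsilon\Big\}\le\limsup_n\mathbb P_0\Big\{\sup_t|Z_n(t)|>cM\Big\}.$$

Letting $M\to\infty$ proves (12), and hence the theorem. ∎

### A.2. Proof of Corollary 2.3

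In (4) and in Section A.1, we used only that $\delta$ is a $\{0,1\}$-valued function of $Y$ with $\mathcal A>0$, and that $W$ is a square integrable function of $X$. The same proof therefore applies, and (11) gives the mean.

If $W_0$ is a product of an even number of values of $X$, then $W_0G$ changes sign when $X$ is replaced by $-X$. These two processes have the same law, so $\mathbb E(W_0G)=0$. ∎
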